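\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}
\title{A short proof of boundary stabilization for linearized discrete-velocity kinetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Yang and Yong: a discrete-velocity kinetic model without static particles, linearized at a positive uniform steady state, can be stabilized exponentially in $L^2$ from the boundary of a bounded domain. Once a multiple of the identity is added to the collision matrix, the zero-inflow problem becomes a contraction, for collisions of any strength. Existence, uniqueness and decay follow together, with explicit constants and without a Lyapunov functional. The same shift recovers the feedback rule of Yang and Yong when its parameter exceeds an explicit threshold. The coplanar model serves as an example.
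\end{abstract}

\section{Introduction}
Discrete-velocity models describe a rarefied gas whose particles have finitely many possible velocities \cite{Gatignol,PI}. They form a class of semilinear hyperbolic systems. The question considered here is whether a suitable inflow at the walls of a container drives the linearized system to equilibrium at an exponential rate.

Such questions are usually treated with weighted Lyapunov functionals; see \cite{BC,HY} for one space dimension and \cite{HT,YY24} for several. Yang and Yong \cite[Theorem 1]{YY} gave a positive answer for all models without static particles, linearized at a positive uniform steady state. Their proof uses the entropy structure from \cite{Yong} to separate conserved and dissipated variables. It then combines two energy estimates by means of a large parameter and passes to $L^2$-solutions by approximation. Well-posedness is obtained separately, from a trace lemma, an adjoint problem and the Lumer--Phillips theorem. The Lyapunov approach has since been carried over to numerical schemes \cite{YYnum} and to quasilinear systems with non-characteristic boundaries \cite{Yang}.

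The purpose of this note is to replace all of these steps by one contraction estimate. Let $J$ be the linearized collision matrix. Its spectrum lies in an interval $[-2\kappa,0]$, and we write
$$
J=-\kappa I+K,\qquad K=J+\kappa I .
$$
The first term damps every component at rate $\kappa$, while $K$ has norm at most $\kappa$ in the entropy inner product. Free particles leave the container within a time $\tau$. Hence the Duhamel term containing $K$ has norm at most
$$
\int_0^\tau \kappa e^{-\kappa s}\,ds=1-e^{-\kappa\tau}<1 .
$$
This inequality is strict, so it survives a small exponential weight in time, and the theorem follows.

The ingredients have precedents. Shifting a generator by a multiple of the identity is the uniformization device for Markov chains \cite{Jensen}. Fixed-point arguments along characteristics are classical in neutron transport \cite{CZ}. The closest argument we know is that of Egger and Schlottbom \cite[Lemma 3.1]{ES}, who obtain a contraction factor of the same form for stationary radiative transfer. They rely on a non-negative scattering kernel. Here the off-diagonal entries of $J$ can have both signs, and self-adjointness takes the place of positivity. On the abstract side, Chorfi and Ouzahra \cite[Theorem 3.2 and Remark 1]{CO} show that admissible self-adjoint damping preserves the exponential stability of a contraction semigroup. Their proof compares energy losses at different gains, in the tradition of \cite{Haraux}. Their result contains the statement of Corollary \ref{cor} below and also implies the decay in Theorem \ref{thm}. We do not use it, and what we offer is the shorter argument.

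Section \ref{s2} sets up the model and verifies the bound on $K$. Section \ref{s3} proves the theorem and then turns to feedback laws, which are applied to the coplanar model in Section \ref{s4}. The proof of the theorem does not depend on the material about feedback.

\section{Preliminaries}\label{s2}
Let $\Omega\subset\mathbb{R}^d$ be a bounded domain with piecewise smooth boundary and outward unit normal $\mathbf n$. The densities $\tilde f_k$ of the particles with velocities $u_1,\dots,u_n\in\mathbb{R}^d$ satisfy $\partial_t\tilde f_k+u_k\cdot\nabla_x\tilde f_k=Q_k(\tilde f)$, where
$$
Q_k(\tilde f)=\sum_{i,j,l}\big(A_{ij}^{kl}\tilde f_i\tilde f_j-A_{kl}^{ij}\tilde f_k\tilde f_l\big)
$$
and the constant transition rates obey
\begin{equation}\label{sym}
A_{ij}^{kl}=A_{kl}^{ij}=A_{lk}^{ij}\ge0 .
\end{equation}
Fix a uniform steady state, that is, a vector $f_e=(f_1^e,\dots,f_n^e)^T$ with positive entries and $Q(f_e)=0$. With $J$ the Jacobian matrix of $Q$ at $f_e$, the linearized system reads
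\begin{equation}\label{lin}
\partial_tf_k+u_k\cdot\nabla_xf_k=(Jf)_k,\qquad k=1,\dots,n .
\end{equation}

Put $\Lambda_0=\diag(1/f_1^e,\dots,1/f_n^e)$. We equip $\mathbb{R}^n$ with the inner product $\langle a,b\rangle=a^T\Lambda_0b$ and its norm $|a|_e$. On $L^2(\Omega)=L^2(\Omega;\mathbb{R}^n)$, the norm $\|h\|_e=(\int_\Omega|h|_e^2\,dx)^{1/2}$ is equivalent to the usual norm $\|h\|$.

The only property of the collisions that we need is the classical linearized $H$-theorem \cite{Gatignol,PI}. We include its proof.

\begin{lemma}\label{lem}
The matrix $J$ is self-adjoint and negative semi-definite for $\langle\cdot,\cdot\rangle$. Consequently, if $\kappa>0$ is such that the spectrum of $J$ lies in $[-2\kappa,0]$, then $K=J+\kappa I$ satisfies
\begin{equation}\label{K}
|Ka|_e\le\kappa|a|_e,\qquad a\in\mathbb{R}^n .
\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in\mathbb{R}^n$, abbreviate $[\phi]=\phi_i+\phi_j-\phi_k-\phi_l$. Symmetrizing with \eqref{sym} gives
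$$
\phi^TQ(\tilde f)=-\frac14\sum_{i,j,k,l}A_{ij}^{kl}\,[\phi]\,(\tilde f_i\tilde f_j-\tilde f_k\tilde f_l).
$$
For $\tilde f=f_e$ and $\phi_k=\log f_k^e$, the left side is zero and every summand is non-negative. Thus $f_i^ef_j^e=f_k^ef_l^e$ whenever $A_{ij}^{kl}>0$. Now take $\phi=\Lambda_0a$ and differentiate the identity at $\tilde f=f_e$ in the direction $b$:
$$
\langle a,Jb\rangle=-\frac14\sum_{i,j,k,l}A_{ij}^{kl}f_i^ef_j^e\,[\Lambda_0a]\,[\Lambda_0b].
$$
This form is symmetric and negative semi-definite. Hence $K$ is self-adjoint with spectrum in $[-\kappa,\kappa]$, which gives \eqref{K}.
\end{proof}

We fix such a $\kappa$ from now on.

A solution of \eqref{lin} is a function $f\in C([0,\infty);L^2(\Omega))$ that satisfies the system in distributions. By Fubini's theorem, this means that $f_k$ is absolutely continuous, with derivative $(Jf)_k$, along almost every characteristic segment $s\mapsto(s,y+su_k)$. The initial and boundary values of $f_k$ are its limits at the ends of these segments. Almost every segment starts at $t=0$ or on
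$$
\Gamma_k^-=\{x\in\partial\Omega:\ u_k\cdot\mathbf n(x)<0\},
$$
where $f_k$ is incoming. A proper boundary condition prescribes the incoming variables in terms of the outgoing ones. The one exhibited in the proof of \cite[Theorem 1]{YY} is
\begin{equation}\label{bc}
f_k=0\quad\text{on }\Gamma_k^-,\qquad k=1,\dots,n .
\end{equation}

Without collisions, the solution of \eqref{lin}, \eqref{bc} with initial value $h$ is $S(t)h$, where
$$
(S(t)h)_k(x)=\begin{cases}h_k(x-tu_k),&[x-tu_k,x]\subset\Omega,\\0,&\text{otherwise},\end{cases}
$$
and $[y,x]$ is the segment from $y$ to $x$. Each component is translated and cut off, so
\begin{equation}\label{S1}
\|S(t)h\|_e\le\|h\|_e .
\end{equation}
The semigroup $S(t)$ is strongly continuous, since on the dense set $C_c(\Omega)$ it acts by translation for small $t$.

The last ingredient is the hypothesis of \cite{YY}.

\begin{assumption}\label{ass}
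None of the velocities $u_1,\dots,u_n$ is zero.
\end{assumption}

\noindent It implies that
\begin{equation}\label{S2}
S(t)=0\quad\text{for }t\ge\tau,
\end{equation}
for instance with $\tau=\operatorname{diam}\Omega/\min_k|u_k|$.

\section{Main result}\label{s3}
The following is Theorem 1 of \cite{YY}, together with the well-posedness of the problem.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold. For every $f_0\in L^2(\Omega)$, system \eqref{lin} with the boundary condition \eqref{bc} has a unique solution $f\in C([0,\infty);L^2(\Omega))$ with $f(0)=f_0$. There are constants $C,\nu>0$, independent of $f_0$, such that
$$
\|f(t)\|\le Ce^{-\nu t}\|f_0\|,\qquad t\ge0 .
$$
\end{theorem}

\begin{proof}
Add $\kappa f_k$ to both sides of \eqref{lin}:
$$
\partial_tf_k+u_k\cdot\nabla_xf_k+\kappa f_k=(Kf)_k .
$$
Along a characteristic this is a scalar ordinary differential equation. Integrating it, we see that $f$ solves the problem if and only if
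\begin{equation}\label{fix}
f(t)=e^{-\kappa t}S(t)f_0+(Mf)(t),
\end{equation}
where
$$
(Mf)(t)=\int_0^te^{-\kappa s}S(s)Kf(t-s)\,ds .
$$
Since $\kappa\int_0^\tau e^{-\kappa s}ds=1-e^{-\kappa\tau}<1$, we can choose $\nu\in(0,\kappa]$ with
\begin{equation}\label{theta}
\theta:=\kappa\int_0^\tau e^{(\nu-\kappa)s}\,ds<1 .
\end{equation}
For any $T>0$, give $C([0,T];L^2(\Omega))$ the complete norm $N(f)=\max_{t\le T}e^{\nu t}\|f(t)\|_e$. The operator $M$ maps this space into itself, and \eqref{K}, \eqref{S1} and \eqref{S2} yield
\begin{align*}
e^{\nu t}\|(Mf)(t)\|_e
&\le\kappa\int_0^{\min(t,\tau)}e^{\nu t-\kappa s}\|f(t-s)\|_e\,ds\\
&\le\theta N(f).
\end{align*}
So $M$ is a contraction, and \eqref{fix} has exactly one solution on $[0,T]$. As $\nu\le\kappa$, this solution satisfies $N(f)\le\|f_0\|_e+\theta N(f)$. Since $T$ is arbitrary,
\begin{equation}\label{decay}
\|f(t)\|_e\le\frac{e^{-\nu t}}{1-\theta}\,\|f_0\|_e,\qquad t\ge0 .
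\end{equation}
The equivalence of the two norms finishes the proof.
\end{proof}

\begin{remark}
Without the shift, the same estimate would give the factor $2\kappa\tau$ in place of $1-e^{-\kappa\tau}$ and would cover only weak collisions. Note also that $\nu$ and $\theta$ are determined from $\kappa$ and $\tau$ alone. The spectral gap of $J$ and the dimension of its kernel play no role.
\end{remark}

\begin{remark}
Our solution coincides with the semigroup solution in the appendix of \cite{YY}. Indeed, the latter satisfies \eqref{fix} when $f_0$ is in the domain of the generator, and hence for all $f_0$ by continuity.
\end{remark}

We now turn to feedback laws. The proof above carries over to any law for which the collisionless flow is contractive and stable.

\begin{corollary}\label{cor}
Consider a linear boundary condition for which the system with $J=0$ is solved by a strongly continuous semigroup $S(t)$ on $L^2(\Omega)$. Suppose that \eqref{S1} holds and that $\|S(\tau)\|_e<1$ for some $\tau>0$. Then the conclusions of Theorem \ref{thm} hold for the mild solutions of \eqref{lin} with this boundary condition.
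\end{corollary}

\begin{proof}
If $\mathcal A$ generates $S(t)$, then \eqref{fix} is the variation-of-constants formula for $\mathcal A+J=(\mathcal A-\kappa I)+K$. Repeat the proof with
$$
\theta=\kappa\int_0^\infty e^{(\nu-\kappa)s}\|S(s)\|_e\,ds .
$$
This quantity is continuous in $\nu<\kappa$. It is less than $1$ at $\nu=0$, because $\|S(s)\|_e\le\|S(\tau)\|_e<1$ for $s\ge\tau$.
\end{proof}

Yang and Yong also give a design rule \cite[Corollary 2]{YY}. It is stated in terms of their weights
$$
w_k(x)=\frac{\alpha}{f_k^e}+e^{-u_k\cdot x},
$$
with $\alpha$ sufficiently large. For completeness we show that this rule, too, follows from \eqref{K}. The argument uses their Lyapunov functional but needs no splitting of the variables. Let $d\omega$ denote surface measure.

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold and let
$$
\alpha>\alpha_0:=\kappa\max_{k}\max_{x\in\bar\Omega}\frac{f_k^e\,e^{-u_k\cdot x}}{|u_k|^2}.
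$$
Let $f$ be a solution of \eqref{lin} such that the boundary values of each $f_k$ are square integrable for $|u_k\cdot\mathbf n|\,d\omega\,dt$ on bounded time intervals. If
\begin{equation}\label{rule}
\sum_k\int_{\partial\Omega}w_k\,(u_k\cdot\mathbf n)\,f_k^2\,d\omega\ge0\quad\text{for a.e. }t,
\end{equation}
then $\|f(t)\|\le Ce^{-\nu t}\|f(0)\|$, with $C,\nu>0$ independent of $f$.
\end{proposition}

\begin{proof}
By \eqref{K}, all $a,b\in\mathbb{R}^n$ satisfy
$$
2\langle a,Jb\rangle\le2\kappa|a|_e|b|_e-2\kappa\langle a,b\rangle\le\kappa|a-b|_e^2 .
$$
Taking $a_k=f_k^ew_kf_k$ and $b=\alpha f$, and dividing by $\alpha$, we get
$$
2\sum_kw_kf_k(Jf)_k\le\frac{\kappa}{\alpha}\sum_kf_k^e\,e^{-2u_k\cdot x}f_k^2 .
$$
Since $u_k\cdot\nabla_xw_k=-|u_k|^2e^{-u_k\cdot x}$, it follows that
\begin{align*}
&\sum_k(\partial_t+u_k\cdot\nabla_x)(w_kf_k^2)\\
&\quad\le-\Big(1-\frac{\alpha_0}{\alpha}\Big)\sum_k|u_k|^2e^{-u_k\cdot x}f_k^2
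\le-2\nu\sum_kw_kf_k^2
\end{align*}
for some $\nu>0$. Set $L(t)=\sum_k\int_\Omega w_kf_k^2\,dx$ and integrate over $(s,t)\times\Omega$, each term along its own characteristics. The boundary contribution is the time integral of the left side of \eqref{rule}. Thus $L(t)-L(s)\le-2\nu\int_s^tL$ whenever $0\le s<t$. As $L$ is continuous, $L(t)\le e^{-2\nu t}L(0)$. Finally, $L(t)$ is equivalent to $\|f(t)\|^2$.
\end{proof}

Like the rule in \cite{YY}, this is an estimate for solutions that satisfy \eqref{rule}, and it does not assert their existence. We have not compared $\alpha_0$ with the threshold implicit in \cite{YY}.

\section{Applications to the 2-D coplanar model}\label{s4}
Take $\Omega=(0,1)^2$ with coordinates $(x,y)$. For constants $U,\sigma>0$, the coplanar model has the velocities $u_1=-u_2=(U,0)$ and $u_3=-u_4=(0,U)$ and the collision term
$$
Q(\tilde f)=\sigma(\tilde f_3\tilde f_4-\tilde f_1\tilde f_2)\,(1,1,-1,-1)^T .
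$$
The matrix $J$ has rank one and trace $-\sigma\sum_kf_k^e$, so we may take $\kappa=\frac{\sigma}{2}\sum_kf_k^e$. For zero inflow, \eqref{S2} holds with $\tau=1/U$.

The feedback law (16b) of \cite{YY}, which contains their law (16a) as the case $k_3=0$, is
\begin{equation}\label{fb}
f_3(t,x,0)=k_2f_2(t,0,3x-1)+k_3f_4(t,x,0)
\end{equation}
for $\frac13<x<\frac23$, with all other incoming values zero. Suppose that the gains satisfy
\begin{equation}\label{gain}
\tfrac13k_2^2f_2^e+k_3^2f_4^e\le f_3^e .
\end{equation}
Without collisions, $f_1$, $f_2$ and $f_4$ are translated and vanish for $t\ge1/U$. The inflow \eqref{fb} is then known, so $f_3$ is explicit and vanishes for $t\ge2/U$. By the Cauchy--Schwarz inequality and \eqref{gain},
$$
\int_{1/3}^{2/3}\frac{f_3^2(t,x,0)}{f_3^e}\,dx
\le\int_0^1\frac{f_2^2(t,0,y)}{f_2^e}\,dy+\int_0^1\frac{f_4^2(t,x,0)}{f_4^e}\,dx .
$$
The incoming flux of $|f|_e^2$ is therefore at most the outgoing flux. Hence the collisionless semigroup satisfies \eqref{S1}, and it satisfies \eqref{S2} with $\tau=2/U$. It is strongly continuous for the same reason as in Section \ref{s2}. By Corollary \ref{cor}, the closed-loop system is well posed and exponentially stable for every $\sigma>0$, and \eqref{theta}--\eqref{decay} apply with $\tau=2/U$.

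Region \eqref{gain} contains the limits, as $\alpha\to\infty$, of the gain ranges found in \cite{YY}. Their ranges for finite $\alpha$ are derived from \eqref{rule}, so Proposition \ref{prop} gives decay there when $\alpha>\alpha_0$.

The simulation in \cite{YY} uses $U=1$, $\sigma=0.1$, $f_e=(4,3,2,6)^T$ and $k_2=k_3=0.1$. Then $\kappa=3/4$ and \eqref{gain} holds. For zero inflow, $\nu=3/4$ gives $\theta=3/4$, so
$$
\|f(t)\|_e\le4e^{-3t/4}\|f_0\|_e .
$$
For the law \eqref{fb}, $\nu=1/4$ gives $\theta=\frac32(1-e^{-1})<0.95$, so
$$
\|f(t)\|_e\le20e^{-t/4}\|f_0\|_e .
$$

\section{Concluding remarks}
The stabilization theorem of \cite{YY} rests on two facts: the shifted collision matrix has norm at most $\kappa$, and free particles leave the container in a bounded time. A single contraction estimate turns these facts into well-posedness and exponential decay. The resulting rate is explicit, but it is not claimed to be optimal, and it becomes exponentially small when $\kappa\tau$ is large. As in \cite{YY}, the results concern the system linearized at a uniform steady state.

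\end{document}
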